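# Conservatism of Exact Koopman Forms under Free Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unforced part of a nonlinear system has a finite-dimensional Koopman embedding, the forced system has an exact lifted form with a constant state matrix and a state-dependent input matrix. Linear parameter-varying (LPV) methods use this form by detaching the input matrix from the state. We determine what this step costs in finite-horizon reachability, for smooth systems on a compact invariant set, scheduling over that set with no rate bound, and the best choice among all exact $C^1$ dictionaries.

What is lost is the order of time. In discrete time, the states that no dictionary excludes are exactly those reached by permuting the time steps. In continuous time, they are those reached by random reorderings that use each time at most once on average.

We then measure the overestimate for inputs of amplitude $\varepsilon$. For single-input control-affine systems in continuous time, on a short horizon and under two rank conditions, its exact order is $\varepsilon^2$ in state dimension $n=2$, $\varepsilon^2\log(1/\varepsilon)$ for $n=3$, and $\varepsilon^{(3n-3)/(2n-3)}$ for $n\ge4$. For such systems with $n\ge3$, every exact LPV Koopman model therefore gives an asymptotically worse bound than Jacobian linearization.

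## 1 Introduction

Access to linear design tools is the main reason for lifting a nonlinear system to a space of observables. Iacob, Tóth and Schoukens [5], building on [16], identified the linear structure that survives when there are inputs. If the observables are invariant under the unforced dynamics, the lifted model is exact, its state matrix is constant, and its input matrix depends on the state. This holds in *continuous time* (CT) and in *discrete time* (DT). They proposed to read the result as a *linear parameter-varying* (LPV) model, and they bounded the error of the customary *linear time-invariant* (LTI) approximation.

Much of the later work asks when the state dependence can be removed or simplified. Conditions for exact LTI forms, and obstructions to them, appear in [3, 4, 14]. Conditions for bilinear forms appear in [6]. These results concern the existence of models. They leave open how much the exact form can certify once it is handed to an LPV method.

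Such a method must account for every scheduling signal in a given set, including signals unrelated to the state. The resulting conservatism is well known, and it is usually reduced by tightening that set [8, 13]. The Koopman setting suggests another remedy: enlarge the dictionary, and discard every lifted endpoint that is not the image of a state. One might hope that the conservatism then vanishes, as it does in moment relaxations of optimal control [10]. Koopman-based reachability methods provide outer bounds [11, 12], but we know of no result that identifies the limit of this remedy.

We identify that limit and measure its distance from the true reachable set. Throughout, an exact finite-dimensional $C^1$ embedding of the unforced system is assumed, and scheduling is free over a compact invariant set. The contributions are as follows.

- **C1.** In CT, the best LPV bound over all exact dictionaries is the reachable set of a system whose times may be used in any order, under a budget imposed only on average (Theorem 1).
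- **C2.** In DT, the best bound is obtained by permuting the time steps, and one explicit finite dictionary attains it (Theorem 2).
- **C3.** A Lie bracket condition forces an overestimate of order at least $\varepsilon^2$ (Theorem 3). For one input, an attracting equilibrium and a controllable linearization, this happens for some initial state and horizon unless the input matrix at $u=0$ can be made constant (Corollary 2). Here CT systems are control-affine and DT systems have an invertible unforced map.
- **C4.** For single-input control-affine CT systems, under a controllability condition on the horizon and a bracket condition, we find the exact order of the overestimate in every dimension $n\ge2$ (Theorem 4).

Several tools are borrowed. The passage from inequalities to measures follows the duality approach to optimal control [17], and the passage from measures to curves uses Smirnov's theorem [15]. The moving frame and the second variation are standard [1]. Linear coordinates are built from commuting fields as in [7] and extended over a basin as in [9].

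Sections 2 and 3 contain C1 and C2. Section 4 contains C3 and C4, Section 5 gives examples, and Section 6 concludes.

## 2 Reachable sets of continuous-time Koopman forms

### 2.1 The Koopman form and its LPV reading

Consider
$$\dot x=f(x)+g(x,u),\qquad g(x,0)=0,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb U\subset\mathbb R^m$ and smooth $f,g$. The set $\mathbb U$ is compact and contains $0$. The state set $\mathbb X$ is compact, is the closure of its interior, and is forward invariant under measurable inputs in $\mathbb U$. After cutting off $f$ away from $\mathbb X$, its flow $F^t$ exists for all $t$.

A $C^1$ map $\Phi:\mathbb R^n\to\mathbb R^N$ is an *exact dictionary* if, for some matrix $A$,
$$\Phi(F^t(x))=e^{tA}\Phi(x),\qquad x\in\mathbb X,\ t\ge0.\tag{2}$$

**Assumption 1.** Some exact dictionary $\Phi_1$ is injective on $\mathbb X$ and has an injective Jacobian there.

This assumption stands throughout. It holds whenever the states are among the observables of an exact dictionary, as in [5].

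By [5, Theorem 1], $z=\Phi(x)$ solves
$$\dot z=Az+\mathcal B(p,u),\qquad \mathcal B(p,u)=D\Phi(p)g(p,u),\qquad z_0=\Phi(x_0),\tag{3}$$
with $p=x$. The *LPV model* is (3) with $p$ an arbitrary measurable signal in $\mathbb X$. Factorizing $\mathcal B$, introducing a scheduling map, or enclosing its range in a polytope can only add trajectories. Our lower bounds therefore cover those variants too.

Fix $x_0\in\mathbb X$ and $T>0$. Let $\mathcal R$ be the closure of the set of states that (1) reaches at time $T$, and put
$$\mathcal R_\Phi=\{x\in\mathbb X:\ \Phi(x)=z_T\text{ for some trajectory of the LPV model}\},\qquad 
\mathcal R_\infty=\bigcap_{\Phi\text{ exact}}\mathcal R_\Phi .$$
Any decoder that inverts $\Phi$, linear or not, maps the LPV reachable set onto a superset of $\mathcal R_\Phi$. Hence no bound that is valid for all LPV trajectories can exclude a point of $\mathcal R_\infty$.

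### 2.2 A description without the dictionary

Transport everything to time $T$ along the unforced flow:
$$a=F^T(x_0),\qquad \mathbb X_s=F^{T-s}(\mathbb X),\qquad g_s(y,u)=DF^{T-s}(p)\,g(p,u)\ \text{ at }\ p=F^{s-T}(y).$$
For a solution of (1), the curve $y_s=F^{T-s}(x_s)$ satisfies
$$\dot y_s=g_s(y_s,u_s),\qquad y_0=a,\quad y_T=x_T.\tag{4}$$

**Lemma 1.** *For $\phi=c^\top\Phi$ and $y_s=F^{T-s}(p_s)$, the LPV model satisfies*
$$c^\top z_T=\phi(a)+\int_0^T D\phi(y_s)\,g_s(y_s,u_s)\,ds.\tag{5}$$

*Proof.* Differentiating (2) gives $e^{tA}D\Phi(p)=D\Phi(F^t(p))DF^t(p)$ on $\mathbb X$. Insert this in the variation of constants formula. ∎

The right side of (5) involves no observable other than $\phi$. Thus all exact dictionaries containing a given output produce the same LPV input-output map, and hence the same induced gains. Extra observables help only through the requirement $z_T\in\Phi(\mathbb X)$.

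Let $\Phi_d$ consist of the monomials of degree at most $d$ in the entries of $\Phi_1$.

**Lemma 2.** *Each $\Phi_d$ is exact. Every $\phi\in C^1(\mathbb R^n)$ is a uniform limit on $\mathbb X$, together with its derivative, of polynomials in $\Phi_1$.*

*Proof.* A linear flow preserves the polynomials of degree at most $d$. By Assumption 1, $\Phi_1$ embeds a neighbourhood of $\mathbb X$, so $\phi=\psi\circ\Phi_1$ near $\mathbb X$ for some $\psi\in C^1(\mathbb R^N)$. Approximate $\psi$ and $D\psi$ by the Weierstrass theorem. ∎

### 2.3 The limit over all dictionaries

In (4), the fields $g_s$ are applied once each, in increasing order of $s$. We now treat $s$ as an additional control.

A *scrambled path* consists of a Lipschitz curve $\gamma:[0,\ell]\to\mathbb X$ with $\gamma(0)=a$ and a measurable family of probability measures $\nu_r$ on $[0,T]\times\mathbb U$. For almost every $r$, we require
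$$\gamma'(r)=\int g_s(\gamma(r),u)\,\nu_r(ds,du),\qquad \gamma(r)\in\mathbb X_s\ \ \nu_r\text{-almost surely}.$$
Its *clock* is the measure
$$\tau(I)=\int_0^\ell\nu_r(I\times\mathbb U)\,dr,$$
which records how long the times in $I$ are used. Its total mass is $\ell$. For a solution of (4), the clock is Lebesgue measure, written $\mathrm{Leb}$.

**Theorem 1.** *For $x\in\mathbb X$, the following are equivalent.*

*(i) $x\in\mathcal R_\infty$.*

*(ii) For every $\phi\in C^1(\mathbb R^n)$,*
$$\phi(x)-\phi(a)\le\int_0^T\max_{y\in\mathbb X_s,\ u\in\mathbb U}D\phi(y)g_s(y,u)\,ds.\tag{6}$$

*(iii) There is a random scrambled path that ends at $x$ almost surely and satisfies $\mathbb E\tau\le\mathrm{Leb}$.*

*Moreover, $\mathcal R_{\Phi_d}$ decreases to $\mathcal R_\infty$ in the Hausdorff metric.*

*Proof.* By (5) and Aumann's theorem (Appendix B), the set of endpoints $z_T$ is compact and convex. Its support function is obtained by maximizing under the integral. So $x\in\mathcal R_\Phi$ exactly when (6) holds on the span of $\Phi$. Lemma 2 now gives (i)⇔(ii) and $\bigcap_d\mathcal R_{\Phi_d}=\mathcal R_\infty$. These sets are compact and nested, which proves the last claim.

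Assume (iii), and let $w(s)$ be the maximum in (6). Then $w\ge0$, because $g_s(y,0)=0$. Along the path, $\phi(x)-\phi(a)\le\int w\,d\tau$. Taking expectations gives (6).

Assume (i). If $x=a$, take the path of duration zero. Otherwise, choose for each $d$ an LPV trajectory ending at $\Phi_d(x)$. Let $\pi_d$ be the image of $\mathrm{Leb}$ under $s\mapsto(s,y_s,u_s)$. These measures live on the compact set
$$\{(s,y,u):\ s\in[0,T],\ y\in\mathbb X_s,\ u\in\mathbb U\}.$$
A weak limit point $\pi$ lives on the same set and has $s$-marginal $\mathrm{Leb}$. By Lemmas 1 and 2,
$$\int D\phi(y)g_s(y,u)\,d\pi=\phi(x)-\phi(a)\qquad\text{for all }\phi\in C^1 .$$
Disintegrate $\pi=\pi_y(ds,du)\,\mu(dy)$, and set $v(y)=\int g_s(y,u)\,\pi_y(ds,du)$.

Apply Smirnov's theorem (Appendix B) to the vector measure $v\mu$. It yields a random curve from $a$ to $x$ with unit tangent $v/|v|$, whose expected arclength measure is at most $|v|\mu$. Reparametrize the curve so that $\gamma'=v(\gamma)$. Its expected occupation measure is then at most $\mu$. In particular, its duration is almost surely finite, and it spends no time in any fixed $\mu$-null set.

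With $\nu_r=\pi_{\gamma(r)}$, this is a scrambled path, and
$$\mathbb E\tau(I)\le\int\pi_y(I\times\mathbb U)\,\mu(dy)=\mathrm{Leb}(I).\qquad ∎$$

The loss comes from placing the drift in the constant matrix $A$. It disappears when the drift is scheduled too.

**Corollary 1.** *Apply the construction to $\dot x=v\,(f(x)+g(x,u))$, regarded as a system with zero drift and input $(v,u)\in[0,1]\times\mathbb U$. Every $C^1$ dictionary is then exact with $A=0$, and $\mathcal R_\infty$ is the closure of the set that (1) reaches within time $T$. If $f(x_0)=0$, this set is $\mathcal R$.*

*Proof.* The transported fields no longer depend on $s$, so scrambled paths are relaxed trajectories. Since $\mathbb E\ell\le T$, at least one path in Theorem 1(iii) has duration at most $T$. Relaxed trajectories are uniform limits of ordinary ones [2]. If $f(x_0)=0$, a shorter trajectory can be extended by first waiting at $x_0$. ∎

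## 3 Reachable sets of discrete-time Koopman forms

Consider $x_{s+1}=f(x_s)+g(x_s,u_s)$ under the same standing assumptions, with $F^t=f^t$ and with $A^t$ in place of $e^{tA}$. The form of [5, Theorem 2] is
$$z_{s+1}=Az_s+\mathcal B(p_s,u_s),\qquad \mathcal B(p,u)=\Phi(f(p)+g(p,u))-\Phi(f(p)).$$
We free only $p_s\in\mathbb X$. Also freeing the input inside a factorized input matrix would add trajectories. The sets $\mathcal R$, $\mathcal R_\Phi$ and $\mathcal R_\infty$ are defined as before.

For $0\le s<T$, a *move of time $s$* leads from
$$y=f^{T-s}(p)\qquad\text{to}\qquad y'=f^{T-s-1}\big(f(p)+g(p,u)\big),$$
for some $p\in\mathbb X$ and $u\in\mathbb U$. A true trajectory is a chain of moves from $a$ with times $0,1,\dots,T-1$, in that order.

**Theorem 2.** *The set $\mathcal R_\infty$ consists of the endpoints of all chains of moves from $a$ that use each time at most once, in any order. Moreover, $\mathcal R_\infty=\mathcal R_{\Phi_{T+1}}$.*

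*Proof.* Let $(y_s,y_s')$ be the move defined by $(p_s,u_s)$. Exactness gives
$$z_T=\Phi(a)+\sum_{s=0}^{T-1}\big(\Phi(y_s')-\Phi(y_s)\big).\tag{7}$$
Given a chain ending at $x$, use its pairs $(p_s,u_s)$, and put $u_s=0$ at unused times. The sum telescopes to give $z_T=\Phi(x)$ for every exact $\Phi$. Thus $x\in\mathcal R_\infty$.

Conversely, let $x\in\mathcal R_{\Phi_{T+1}}$, and consider the two lists
$$(x,y_0,\dots,y_{T-1}),\qquad (a,y_0',\dots,y_{T-1}').$$
Choose $c$ so that $c^\top\Phi_1$ separates the distinct points occurring in them. By (7), its values on the two lists have equal power sums of degrees $1,\dots,T+1$. Newton's identities show that the lists agree as multisets.

Regard the moves as directed edges, and add an edge from $x$ to $a$. Every vertex now has equal in-degree and out-degree. The added edge therefore lies on a directed cycle, and the rest of that cycle is the required chain. ∎

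## 4 Size of the conservatism

### 4.1 Notation

Let $x_0\in\operatorname{int}\mathbb X$, and let $\mathbb U$ be convex and symmetric. In DT, assume that $f$ is a diffeomorphism, write $g_s(y,u)=y'-y$ for a move, and read time integrals as sums. Some ball around $a$ lies in every $\mathbb X_s$, so the state constraints do not affect paths that stay near $a$.

Restrict the inputs to $\varepsilon\mathbb U$, keep $\mathbb X$ fixed, and define the *gap*
$$\Delta(\varepsilon)=\max_{x\in\mathcal R_\infty}\operatorname{dist}(x,\mathcal R).$$
By Theorems 1 and 2, this is the infimum of the overestimate over all exact dictionaries, even if the dictionary may depend on $\varepsilon$.

Put $G_s(y)=\partial_ug_s(y,0)$, $[V,W]=DW\,V-DV\,W$ and $\operatorname{ad}_fV=[f,V]$. Positive constants $c,C$ are independent of $\varepsilon$, which is taken small. For the input $\varepsilon u$, Taylor expansion gives, uniformly in $u$,
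$$x_T=a+\varepsilon\int G_su_s\,ds+\varepsilon^2\left(\int q_s(u_s)\,ds+\iint_{s<t}D(G_tu_t)\,G_su_s\,ds\,dt\right)+O(\varepsilon^3).\tag{8}$$
All fields are evaluated at $a$, and $q_s(u)=\frac12\partial_u^2g_s(a,0)(u,u)$.

The first-order term describes the Jacobian linearization along the unforced trajectory. Its reachable set is $a+\varepsilon\mathcal K$ for a compact convex set $\mathcal K$, and
$$d_{\mathrm{Hausdorff}}(\mathcal R,\ a+\varepsilon\mathcal K)=O(\varepsilon^2).\tag{9}$$
Linearization with a Taylor remainder thus overestimates $\mathcal R$ by $O(\varepsilon^2)$.

### 4.2 A quadratic lower bound

**Theorem 3.** *Let $\lambda$ be a unit row vector such that, for almost every $s$, the function $u\mapsto\lambda G_s(a)u$ has a unique maximizer $\bar u_s$ on $\mathbb U$. If*
$$\kappa(s,t)=\lambda\,[G_s\bar u_s,\ G_t\bar u_t](a)$$
*does not vanish almost everywhere, then $\Delta(\varepsilon)\ge c\,\varepsilon^2$.*

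*Proof.* Write (8) as
$$\lambda(x_T-a)=\varepsilon J_1(u)+\varepsilon^2J_2(u)+O(\varepsilon^3).$$
If $u^\varepsilon$ maximizes the left side to within $\varepsilon^3$, then $J_1(u^\varepsilon)\ge J_1(\bar u)-O(\varepsilon)$. The nonnegative functions $\lambda G_s(a)(\bar u_s-u^\varepsilon_s)$ therefore tend to zero in $L^1$. By uniqueness of the maximizer, $u^\varepsilon\to\bar u$ in measure, so $J_2(u^\varepsilon)\to J_2(\bar u)$. Hence
$$\max_{x\in\mathcal R}\lambda(x-a)=\varepsilon J_1(\bar u)+\varepsilon^2J_2(\bar u)+o(\varepsilon^2).\tag{10}$$

There are adjacent time intervals $I<I'$ with $k=\int_I\int_{I'}\kappa(s,t)\,dt\,ds\ne0$. Otherwise, taking differences would show that $\kappa$ integrates to zero on every rectangle above the diagonal, and $\kappa$ is antisymmetric.

Apply $\varepsilon\bar u$ with the two blocks exchanged. By Theorem 1 or 2, the endpoint lies in $\mathcal R_\infty$. In (8), only the order of the pairs in $I\times I'$ changes. The value of $\lambda(x-a)$ thus changes by $-k\varepsilon^2+O(\varepsilon^3)$.

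Replacing $\lambda$ by $-\lambda$ replaces $\bar u$ by $-\bar u$ and $k$ by $-k$. For one of the two signs, the endpoint exceeds (10) by $|k|\varepsilon^2+o(\varepsilon^2)$. ∎

### 4.3 Relation to LTI Koopman forms

**Corollary 2.** *Let $\mathbb U=[-1,1]$, let $\operatorname{int}\mathbb X$ be connected, and in CT let the system be control-affine. Suppose that $0\in\operatorname{int}\mathbb X$ is an asymptotically stable equilibrium that attracts $\mathbb X$ under zero input and has a controllable linearization. Then exactly one of the following holds.*

*(a) There is a smooth exact dictionary $\Psi$ with $N=n$, injective and with invertible Jacobian on $\mathbb X$, for which $\partial_u\mathcal B(p,0)$ is constant on $\mathbb X$. In this case, for all $x_0\in\operatorname{int}\mathbb X$ and all $T$, we have $\Delta=0$ in CT and $\Delta=O(\varepsilon^3)$ in DT.*

*(b) For some $x_0\in\operatorname{int}\mathbb X$ and some $T$, we have $\Delta(\varepsilon)\ge c\,\varepsilon^2$.*

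*Proof.* Suppose that such a $\Psi$ exists. In CT, its model does not depend on $p$, so $\mathcal R_\Psi=\mathcal R$. In DT, the fields $G_s$ are constant in the coordinates $\Psi$, so they commute. By (8), a permutation of the moves changes the endpoint by $O(\varepsilon^3)$, and Theorem 2 gives the bound. In both cases (b) fails.

Now suppose that (b) fails. The fields $W_s=(F^{-T})_*G_s$ do not depend on $T$, and $W_{s+t}=(F^{-t})_*W_s$. Also, $W_s(x)=0$ exactly when $\partial_ug(F^s(x),0)=0$. By asymptotic stability, the set
$$\Omega=\{x\in\operatorname{int}\mathbb X:\ W_s(x)\ne0\text{ for all }s\ge0\}$$
is open, and it contains $0$.

Let $x_0\in\Omega$. By Fubini's theorem, almost every $\lambda$ has $\lambda G_s(a)\ne0$ for almost every $s$, and then $\bar u_s=\pm1$. Theorem 3 and continuity give
$$[W_s,W_t]=0\quad\text{on }\Omega,\qquad s,t\ge0.\tag{11}$$

By controllability, the vectors $W_s(0)$ with $s\ge t_0$ span $\mathbb R^n$ for every $t_0$. Choose coordinates $\Psi$ near $0$, with $\Psi(0)=0$, in which $n$ independent fields among the $W_s$ are constant. By (11), all the $W_s$ are constant there. Since $F^t$ carries $W_{s+t}$ to $W_s$, it is linear in these coordinates near $0$.

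Write this linear map as $e^{tA}$, or $A^t$ in DT. The formula $\Psi=e^{-tA}\Psi\circ F^t$, with $t$ large, extends $\Psi$ to a diffeomorphism from the basin of $0$ onto its image. This basin contains $\mathbb X$, and a cutoff away from $\mathbb X$ makes $\Psi$ an exact dictionary.

In these coordinates, near any point of the basin, $W_t$ equals the constant $W_t(0)$ for all large $t$. By (11), every $W_s$ is therefore locally constant on $\Omega$. It equals $W_s(0)\ne0$ on the component of $\Omega$ containing $0$, and on the closure of that component. So this component is open and closed in $\operatorname{int}\mathbb X$, and it is all of $\operatorname{int}\mathbb X$. Constancy of $W_0$ gives (a). ∎

For this class of CT systems, the LPV forms are lossless in the limit exactly when an exact LTI form of dimension $n$ exists.

### 4.4 The exact order in continuous time

Let $\dot x=f(x)+g(x)u$, with $\mathbb U=[-1,1]$ and $n\ge2$. For a unit row vector $\lambda$, put
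$$\sigma(s)=\lambda G_s(a),\qquad \bar u=\operatorname{sgn}\sigma,\qquad h=\int_0^T|\sigma|\,ds=\max_{\xi\in\mathcal K}\lambda\xi .$$
We use two conditions.

- **(H1)** For every $\lambda$, the function $\sigma$ has at most $n-1$ zeros in $[0,T]$, counted with multiplicity.
- **(H2)** At $x_0$, $[g,\operatorname{ad}_fg]\notin\operatorname{span}\{g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^{n-2}g\}$.

Note that $\partial_s^iG_s=(F^{T-s})_*\operatorname{ad}_f^ig$. By Rolle's theorem and compactness, (H1) holds for small $T$ if $g,\dots,\operatorname{ad}_f^{n-1}g$ are independent at $x_0$. It holds for every $T$ if $x_0$ is an equilibrium whose linearization is controllable and has real eigenvalues. Conversely, (H1) makes the vectors $\partial_s^iG_s(a)$, $i<n$, independent for every $s$.

**Theorem 4.** *Under (H1) and (H2), $c\,\varrho_n(\varepsilon)\le\Delta(\varepsilon)\le C\varrho_n(\varepsilon)$, where*
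$$\varrho_2=\varepsilon^2,\qquad \varrho_3=\varepsilon^2\log(1/\varepsilon),\qquad \varrho_n=\varepsilon^{\frac{3n-3}{2n-3}}\quad(n\ge4).$$
*The upper bound needs only (H1).*

The mechanism is the averaged budget. Times at which $\sigma$ is nearly zero contribute little in the direction $\lambda$. A rare path may use them many times over and reach the target by a commutator loop. The typical path may then use the other times more than once.

The proof uses the following lemma, proved in Appendix A.

**Lemma 3.** *Assume (H1). For each unit $\lambda$, there are $s_1,\dots,s_{n-1}\in[0,T]$ such that $\Pi(s)=\prod_i|s-s_i|$ has the following properties, with constants independent of $\lambda$.*

*(i) $|\sigma|\ge c\,\Pi$ on $[0,T]$.*

*(ii) If intervals $I,I'$ satisfy $\int_I\Pi\le M$ and $\int_{I'}\Pi\le M$, then $\operatorname{diam}(I\cup I')\,|I|\,|I'|\le CM^{3/n}$.*

*Proof of Theorem 4.*

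**Step 1: a bound along one path.** Let $x\in\mathcal R_\infty$, and take the random path of Theorem 1. It stays within $C\varepsilon\ell$ of $a$. Since $\mathbb E\ell\le T$, we have $|x-a|\le C\varepsilon$. Fix $\lambda$, and put
$$Z=\lambda(x-a)/\varepsilon\le C,\qquad Y=\int|\sigma|\,d\tau,\qquad Q=\varepsilon\iint|s-t|\,d\tau(s)\,d\tau(t).$$

Since $G_t(a)\ne0$, flow-box coordinates give functions $\phi_t$ with
$$D\phi_t(a)=\lambda,\qquad D\phi_t\,G_t\equiv\sigma(t).$$
They are defined on a common ball around $a$, with $C^2$ bounds uniform in $t$ and $\lambda$. The expression $D\phi_t(y)G_s(y)-\sigma(s)$ vanishes when $s=t$ and when $y=a$. Its modulus is therefore at most $C|s-t|\,|y-a|$.

If $\varepsilon\ell\le c$, the path remains in that ball. Integrating $D\phi_t$ along it gives
$$Z-C\varepsilon\le Y+C\varepsilon\ell\int|s-t|\,d\tau(s).$$
Averaging over $t$ with respect to $\tau/\ell$ yields $Z-Y\le C\varepsilon+CQ$, which is trivial if $\ell=0$. The event $\varepsilon\ell>c$ has probability $O(\varepsilon)$, and $\mathbb EY\le h$. Using $Z\le\mathbb EY+\mathbb E(Z-Y)_+$, we obtain
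$$Z\le h+C\varepsilon+C\,\mathbb E\big[\min(1,Q)\,\mathbf 1_{Y\le C}\big].\tag{12}$$

**Step 2: the upper bound.** Cut $[0,T]$ into at most $2n$ intervals, indexed by $\alpha$, on which $\Pi$ is monotone. Put $M_j=2^{-j}T^n$ for $j\ge0$. Within interval $\alpha$, start at the end where $\Pi$ is smallest, and let $S_{\alpha j}$ be the longest segment over which $\int\Pi\le M_j$. Put $E_{\alpha j}=S_{\alpha j}\setminus S_{\alpha,j+1}$.

On $E_{\alpha j}$ we have $\Pi\ge M_j/(2|S_{\alpha j}|)$. By Lemma 3(i),
$$Y\le C\quad\Longrightarrow\quad\tau(E_{\alpha j})\le C|S_{\alpha j}|/M_j.\tag{13}$$
The sets $E_{\alpha j}$ cover all but finitely many points, to which $\tau$ almost surely gives no mass. Hence $Q\le2\sum_{\alpha,\beta,j}Q_{\alpha\beta j}$, where
$$Q_{\alpha\beta j}=\varepsilon\operatorname{diam}(S_{\alpha j}\cup S_{\beta j})\,\tau(E_{\alpha j})\,\tau(S_{\beta j}).$$

We bound each term in two ways, using $\mathbb E\tau\le\mathrm{Leb}$ and Lemma 3(ii). By Cauchy–Schwarz,
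$$\mathbb E\min(1,Q_{\alpha\beta j})\le\mathbb E\sqrt{Q_{\alpha\beta j}}\le C\varepsilon^{1/2}M_j^{3/(2n)}.$$
By (13),
$$\mathbb E\big[Q_{\alpha\beta j}\mathbf 1_{Y\le C}\big]\le C\varepsilon M_j^{3/n-1}.$$
The expectation in (12) is thus at most
$$C\sum_{j\ge0}\min\big(\varepsilon^{1/2}M_j^{3/(2n)},\ \varepsilon M_j^{3/n-1}\big).$$

The two entries agree at $M=\varepsilon^{n/(2n-3)}$, where both equal $M$. The sum is $O(\varepsilon)$ for $n=2$, $O(\varepsilon\log(1/\varepsilon))$ for $n=3$, and $O(\varepsilon^{n/(2n-3)})$ for $n\ge4$. So $\lambda(x-a)\le\varepsilon h+C\varrho_n$, uniformly in $\lambda$. Convexity of $\mathcal K$ and (9) give the upper bound.

**Step 3: preparation for the lower bounds.** For $n=2$, (H2) gives $[G_s,G_t](a)\ne0$ for small $s\ne t$, and Theorem 3 applies. For $n\ge3$, by (9), it suffices to find $\lambda$ and $x\in\mathcal R_\infty$ with
$$\lambda(x-a)\ge\varepsilon h+c\,\varrho_n.\tag{14}$$
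We concatenate pieces of the following kind. If $|v|\le1$ on a set $I$ of times and $k>0$, then following the field
$$k\varepsilon\int_Iv_sG_s\,ds\tag{15}$$
for unit time is, after reparametrization, a piece of a scrambled path with clock $k\,\mathrm{Leb}|_I$. To see this, take $s$ uniform on $I$, input $\varepsilon v_s$, and duration $k|I|$.

**Step 4: the lower bound for $n\ge4$.** Choose $\lambda$ annihilating $\partial_s^iG_0(a)$ for $i\le n-2$. Then $|\sigma(s)|\le Cs^{n-1}$. For a small constant $\theta>0$, put
$$\eta=(\theta\varepsilon)^{1/(2n-3)},\qquad L=\sqrt{\varepsilon/\eta}.$$
Then $L\to0$ and $\varepsilon\eta^{2-n}=o(L)$.

For $i\le n-2$, choose a polynomial $\omega_i$ whose moments on $[0,1]$ vanish below degree $i$ and whose moment of degree $i$ is $i!$. Then
$$H_i=\eta^{-i}\int_0^1\omega_i(r)G_{\eta r}\,dr\ \longrightarrow\ \partial_s^iG_0,$$
with all derivatives, near $a$. By (15), following $H_i$ for time $t$ uses a clock on $[0,\eta]$ of density at most $C|t|\eta^{-i}/(\varepsilon\eta)$.

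For $\zeta\in\mathbb R^n$, define a detour from $a$. First follow the commutator loop of $H_0$ and $H_1$ with sides $L$ and $\varepsilon\zeta_{n-1}/L=\zeta_{n-1}L\eta$. Then follow each $H_i$ for time $\varepsilon\zeta_i$.

A loop with sides $t,t'$ has displacement $tt'\big([H_0,H_1](a)+O(|t|+|t'|)\big)$. So the displacement of the detour, divided by $\varepsilon$, converges uniformly on bounded sets to
$$\sum_{i\le n-2}\zeta_i\,\partial_s^iG_0(a)+\zeta_{n-1}[G_0,\partial_sG_0](a).$$
This linear map is invertible by (H1) and (H2). By Brouwer's theorem, for any fixed $R$, every point within $R\varepsilon$ of $a$ is reached with a bounded $\zeta$. Take $R=2T\max_{s,\,y\in\mathbb X}|G_s(y)|$. The clock density of the detour is then at most $1/\delta$, where
$$\delta=\frac{\varepsilon\eta}{C_1L}=\frac{\eta^n}{C_1\sqrt\theta}$$
and $C_1$ is independent of $\theta$. Fix $\theta$ so small that $\int_0^\eta|\sigma|\le h\delta/2$.

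Let the main path be (15) with $I=[\eta,T]$, $v=\bar u$ and $k=1/(1-\delta)$. Its endpoint $x$ lies within $R\varepsilon$ of $a$. Take the main path with probability $1-\delta$, and a detour to the same point with probability $\delta$. Then $\mathbb E\tau\le\mathrm{Leb}$, so $x\in\mathcal R_\infty$. Moreover,
$$\lambda(x-a)\ge\varepsilon h\,\frac{1-\delta/2}{1-\delta}-C\varepsilon^2\ge\varepsilon h+\tfrac12h\varepsilon\delta-C\varepsilon^2.$$
Since $\varepsilon\delta\asymp\varrho_n$ and $\varepsilon^2=o(\varrho_n)$, this proves (14).

**Step 5: the lower bound for $n=3$.** By (H1) and (H2), there are small times $0<t_1<t_2$ such that $G_{t_1}$, $G_{t_2}$ and $[G_{t_1},G_{t_2}]$ form a basis at $a$. Let $\lambda$ annihilate the first two vectors. By (H1), $t_1$ and $t_2$ are the only zeros of $\sigma$, and both are simple.

Let $\eta_j=2^{-j}\varepsilon^{1/4}$, for those $j\ge0$ with $\eta_j\ge\varepsilon^{1/3}$. There are $J\asymp\log(1/\varepsilon)$ such indices. Let $I_j$ be the union of the four intervals
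$$\eta_j/2<|s-t_i|\le\eta_j,\qquad i=1,2.$$
For a small constant $\theta>0$, put
$$m_j=\int_{I_j}|\sigma|\asymp\eta_j^2,\qquad\delta_j=\frac{m_j}{h}+\theta\varepsilon,\qquad\delta_*=1-\sum_j\delta_j=1-O(\sqrt\varepsilon).$$
Reserve two *cores* $|s-t_i|\le C_0\sqrt\varepsilon$, with $C_0$ to be chosen. They are disjoint from the $I_j$, and the integral of $|\sigma|$ over them is $O(\varepsilon)$.

The main path is (15) on all remaining times, with $v=\bar u$ and $k=1/\delta_*$. The integral of $|\sigma|$ over those times is $h\delta_*+\theta hJ\varepsilon-O(\varepsilon)$. Its endpoint $x$ therefore satisfies
$$\lambda(x-a)=\varepsilon h+(1+o(1))\,\theta hJ\varepsilon^2.\tag{16}$$
It remains to construct, for each $j$, a path to $x$ that can be used with probability $\delta_j$.

Apply (15) to the four intervals of $I_j$ in turn, with $v=\bar u$ and $k=1/\delta_j$. Since $\sigma$ changes sign at each $t_i$, the four fields are $L_j(\pm G_{t_i}+O(\eta_j))$, where
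$$L_j=\frac{\varepsilon\eta_j}{2\delta_j}\asymp\frac{\varepsilon}{\eta_j}.$$
Order them as a commutator loop. The endpoint is
$$y=a+\frac{\varepsilon}{\delta_j}\int_{I_j}\bar u_sG_s(a)\,ds\pm L_j^2[G_{t_1},G_{t_2}](a)+o(L_j^2)=a+O(\varepsilon),$$
uniformly in $j$. Choose the orientation for which the bracket term is positive under $\lambda$. We have $m_j/\delta_j\ge h-C\theta\varepsilon/\eta_j^2$, so a small fixed $\theta$ gives
$$\lambda(y-a)\ge\varepsilon h+c\,\varepsilon^2/\eta_j^2\ge\varepsilon h+c\,\varepsilon^{3/2}.$$
By (16), $\lambda(y-x)\ge c\,\varepsilon^{3/2}$.

Let $V_i$ be the average of $G_s$ over the $i$-th core. The core is symmetric about $t_i$, so $\lambda V_i(a)=O(\varepsilon)$. Writing $e^{tV}$ for the flow of $V$, use the local coordinates
$$(\zeta_1,\zeta_2,\zeta_3)\mapsto e^{\zeta_1V_1}e^{\zeta_2V_2}(x+\zeta_3\lambda^\top).$$
A point $y'=a+O(\varepsilon)$ has $\zeta=O(\varepsilon)$ and $\zeta_3=\lambda(y'-x)+O(\varepsilon^2)$.

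Scale the inputs of the loop by a factor increasing from $0$ to $1$. Its endpoint stays within $O(\varepsilon)$ of $a$, while $\zeta_3$ passes from negative to positive. Choose a factor with $\zeta_3=0$, and then reach $x$ along $V_1$ and $V_2$. This correction uses a clock that is uniform on each core, with mass bounded independently of $j$ and $C_0$ for small $\varepsilon$.

Take path $j$ with probability $\delta_j$ and the main path with probability $\delta_*$. The expected clock density is $1$ outside the cores. On the cores it is at most $C\sum_j\delta_j/(C_0\sqrt\varepsilon)$, which is at most $1$ for a large fixed $C_0$. Thus $x\in\mathcal R_\infty$, and (16) proves (14). ∎

## 5 Examples

### 5.1 Continuous-time case

For $n\ge2$, consider
$$\dot x_1=-x_1+u,\qquad\dot x_i=-x_i+x_{i-1}\quad(1<i<n),\qquad\dot x_n=-x_n+x_{n-1}+x_1^2,$$
started at the origin. The box $[-1,1]^{n-1}\times[-2,2]$ is forward invariant for $|u|\le1$, and $(x,x_1^2)$ is an exact dictionary.

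The linearization is controllable with real spectrum, so (H1) holds for every $T$. At the origin, $[g,\operatorname{ad}_fg]=-2e_n$, while the span in (H2) is that of $e_1,\dots,e_{n-1}$. Theorem 4 gives the following orders.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Gap over all exact LPV Koopman models | $\varepsilon^2$ | $\varepsilon^2\log(1/\varepsilon)$ | $\varepsilon^{9/5}$ | $\varepsilon^{12/7}$ |

The LTI Jacobian model with a Taylor remainder achieves $O(\varepsilon^2)$ in every dimension. The models of Corollary 1, which make no use of Koopman invariance, have no gap in the limit.

### 5.2 Discrete-time case

The DT example of [5] is
$$x_1^+=0.7x_1+u,\qquad x_2^+=0.7x_2-(0.5-u)x_1^2 .$$
Take $|u|\le0.5$ and the invariant box $[-2,2]\times[-14,14]$. Every trajectory from the origin has $x_2\le0$.

Let $T=2$. The move of time $1$ with $p=0$ and $u=-0.35$ leads from $0$ to $(-0.35,0)$. From there, the move of time $0$ with $p=(-5/7,\,425/686)$ and $u=0.5$ leads to $(0,17/56)$.

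By (7), this one choice of input and scheduling drives every exact LPV Koopman model to $\Phi(0,17/56)$. Hence none of them can certify $x_2\le0.3$ after two steps, although the system itself never leaves $x_2\le0$.

## 6 Conclusion

Under free scheduling, the reachability information in all exact Koopman forms together is that of a system whose times can be reordered. The loss cannot be removed by adding exact observables. For the CT systems of Corollary 2, it vanishes for all initial states and horizons only when an exact LTI form exists. For the systems of Theorem 4 with $n\ge3$, it is asymptotically larger than the error of Jacobian linearization.

These results do not affect simulation with $p=x$, which remains exact. They also do not cover rate bounds, scheduling sets tailored to the trajectory, or constraints linking $p$ and $z$ at intermediate times, such as those implicit in [10]. An LPV method based on an exact Koopman form needs additional information of this kind to improve on $\mathcal R_\infty$.

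## Appendix A. Proof of Lemma 3

(i) Take any nodes $r_0,\dots,r_{n-1}\in[0,T]$, with repetitions allowed. The divided differences $\sigma[r_0],\dots,\sigma[r_0,\dots,r_{n-1}]$ cannot all vanish, since $\sigma$ would then have $n$ zeros. By compactness in $\lambda$ and the nodes, the largest modulus among them is bounded below. For distinct nodes, the explicit formula for divided differences gives
$$\sum_i\frac{|\sigma(r_i)|}{\prod_{k\ne i}|r_i-r_k|}\ge c.\tag{17}$$

We use the classical exchange argument for Fekete points. Put $w=|\sigma|+\iota$ with $\iota>0$, and let $s_1,\dots,s_{n-1}$ maximize
$$\frac{\prod_{i<k}|s_i-s_k|}{\prod_iw(s_i)}.$$
These points are distinct. For any other point $s$, replacing $s_i$ by $s$ shows that
$$\frac{w(s_i)}{|s_i-s|\prod_{k\ne i}|s_i-s_k|}\le\frac{w(s)}{\Pi(s)}.$$
Applying (17) to the nodes $s,s_1,\dots,s_{n-1}$ gives $n\,w(s)\ge c\,\Pi(s)$. Let $\iota\to0$ along a sequence for which the points $s_i$ converge.

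(ii) On at least half of $I$, the distance to every $s_i$ is at least $|I|/(4n)$. Hence
$$\int_I\Pi\ge c\,|I|\prod_i\big(|I|+\operatorname{dist}(s_i,I)\big),$$
and likewise for $I'$. Let $d=\operatorname{diam}(I\cup I')$. For each $i$, the corresponding factor is at least $d/2$ for one of the two intervals. So there are integers $k,k'\ge0$ with $k+k'=n-1$ and
$$M\ge c\,d^n(|I|/d)^{k+1},\qquad M\ge c\,d^n(|I'|/d)^{k'+1}.$$

The sum $\frac1{k+1}+\frac1{k'+1}$ equals $3/2$ for $n=2$ and is at least $4/(n+1)$ for $n\ge3$. In both cases it is at least $3/n$. If $M\le d^n$, it follows that $|I||I'|/d^2\le C(M/d^n)^{3/n}$, which is the claim. If $M>d^n$, then $d|I||I'|\le d^3\le M^{3/n}$. ∎

## Appendix B. Two classical theorems

**Aumann's theorem** [2, Chapter 8]. *Let $s\mapsto K_s\subset\mathbb R^N$ be a bounded measurable map on $[0,T]$ with nonempty compact values. The integrals of its measurable selections form a compact convex set, whose support function is the integral of the support functions of the $K_s$.*

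In (5), each measurable selection comes from measurable $(y_s,u_s)$, by Filippov's lemma [2, Chapter 8].

**Smirnov's theorem** [15, Theorem C], in the case needed here. *Let $\mathcal J$ be a compactly supported finite $\mathbb R^n$-valued measure, and let $x\ne a$. Suppose that $\int D\phi\,d\mathcal J=\phi(x)-\phi(a)$ for all smooth $\phi$. Then there are a divergence-free measure $\mathcal J_0$ and a random simple rectifiable curve $\gamma$ from $a$ to $x$ such that*
$$\mathcal J=\mathcal J_0+\mathbb E[\gamma],\qquad|\mathcal J|=|\mathcal J_0|+\mathbb E\,|[\gamma]|.$$
*Here $[\gamma]$ is the unit tangent times arclength measure.*

The second identity excludes cancellation. Thus, almost surely, the unit tangent equals $d\mathcal J/d|\mathcal J|$ almost everywhere along the curve.

## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

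[2] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.

[3] S. A. Deka. Differential geometric conditions for Koopman linearizability of control-affine systems. arXiv:2606.13577, 2026.

[4] J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

[5] L. C. Iacob, R. Tóth and M. Schoukens. Koopman form of nonlinear systems with inputs. *Automatica*, 162, 2024. arXiv:2207.12132.

[6] N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

[7] A. J. Krener. On the equivalence of control systems and the linearization of nonlinear systems. *SIAM J. Control*, 11, 1973.

[8] A. Kwiatkowski and H. Werner. PCA-based parameter set mappings for LPV models with fewer parameters and less overbounding. *IEEE Trans. Control Syst. Technol.*, 16, 2008.

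[9] Y. Lan and I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 242, 2013.

[10] J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.*, 47, 2008.

[11] A. Naderi, A. Hafez, A. Fawzy and A. Alanwar. Data-driven reachability of nonlinear Lipschitz systems via Koopman operator embeddings. arXiv:2604.00150, 2026.

[12] D. Nath, H. Yin and G. Chou. Scalable data-driven reachability analysis and control via Koopman operators with conformal coverage guarantees. arXiv:2601.01076, 2026.

[13] A. Sadeghzadeh, B. Sharif and R. Tóth. Affine linear parameter-varying embedding of nonlinear models with improved accuracy and minimal overbounding. arXiv:2010.01500, 2020.

[14] X. Shang, M. Haseli, J. Cortés and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

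[15] S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents. *St. Petersburg Math. J.*, 5, 1994.

[16] A. Surana. Koopman operator based observer synthesis for control-affine nonlinear systems. *IEEE Conference on Decision and Control*, 2016.

[17] R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.*, 31, 1993.
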